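# Confidence bands in ordinary smooth deconvolution without exact polynomial decay

Claude

*Autonomous unpublished manuscript*

**Summary.** Bissantz, Dümbgen, Holzmann and Munk proved a Bickel–Rosenblatt theorem for deconvolution kernel density estimators when the characteristic function of the error is asymptotic to a power. We treat ordinary smooth errors whose characteristic function may oscillate. For a bounded target density and a band-limited kernel, the Studentized maximal deviation is shown to have a Gumbel limit in either of two situations. In the first, a compactly supported measure reproduces the error characteristic function at high frequencies with relative error bounded below 1, and the density of the observations is positive on a corresponding compact set. In the second, that density is positive everywhere and the variance has its usual order at one point. The resulting bands need no resampling, and their coverage error is polynomially small for suitable undersmoothing bandwidths. A counterexample shows, for every decay exponent, that ordinary smoothness alone does not imply the limit theorem. If the target density is also bounded away from 0 near the interval of interest, then, under a stronger bandwidth condition, ordinary smoothness alone makes the same bands asymptotically conservative for the smoothed density, and the bootstrap is consistent.

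*Keywords*: Bootstrap; Confidence band; Deconvolution; Gumbel distribution; Strong approximation; Tube formula

## 1. Introduction

A confidence band shows which features of an estimated density are supported by the data. Its calibration requires the distribution of the largest estimation error over an interval. For directly observed data, Bickel and Rosenblatt (1973) found the Gumbel limit of this quantity. The convergence is only logarithmic (Hall, 1991), but Konakov and Piterbarg (1983, 1984) showed that a modified approximation is far more accurate.

We consider observations

$$X_i=Z_i+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where all variables on the right are independent, the $Z_i$ have an unknown density $f$ and the $\varepsilon_i$ have a known density $\psi$. The $X_i$ then have density $g=f*\psi$. Write $\Phi_F(\omega)=\int F(x)e^{\mathrm i\omega x}dx$, and suppose throughout that $\Phi_\psi$ has no zeros. Given a kernel $k$, a bandwidth $h$ and an integer $j\ge0$, the deconvolution estimator of $f^{(j)}$ (Stefanski and Carroll, 1990) is

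$$\hat f_n^{(j)}(t)=\frac1n\sum_{i=1}^nL_h(t-X_i),\qquad L_h(x)=\frac1{2\pi}\int(-\mathrm i\omega)^je^{-\mathrm i\omega x}\frac{\Phi_k(h\omega)}{\Phi_\psi(\omega)}\,d\omega.\tag{2}$$

The error is ordinary smooth if, for some $\beta,c,C>0$,

$$c(1+|\omega|)^{-\beta}\le|\Phi_\psi(\omega)|\le C(1+|\omega|)^{-\beta},\qquad\omega\in\mathbb R.\tag{3}$$

Bissantz *et al.* (2007) obtained a Gumbel limit for the maximal deviation of estimator (2). They used a quantitative version of the condition

$$\omega^\beta\Phi_\psi(\omega)\to C_\varepsilon\ne0,\qquad\omega\to\infty,\tag{4}$$

which goes back to Fan (1991). They gave a mixture that satisfies (3) but not (4), noted that under (3) even the order of the variance was unclear, and raised the possibility of bootstrap bands in that generality.

Schmidt-Hieber *et al.* (2013), who treat many bandwidths simultaneously, and Kato and Sasaki (2018), who allow $\psi$ to be estimated, dispense with (4). They obtain Gaussian or bootstrap approximations rather than a limit law. For ordinary smooth errors both papers require

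$$\Phi_\psi'(\omega)=O(|\omega|^{-\beta-1}),\tag{5}$$

which again excludes the mixture. The bands of Lounici and Nickl (2011) need little regularity of $\Phi_\psi$, but they rest on concentration inequalities and are not calibrated exactly. For errors of Gaussian type, van Es and Gugushvili (2008) found a Rayleigh limit.

Here we prove a limit theorem that needs neither (4) nor (5). Section 2 introduces the normalization. Section 3 contains the main result. It includes theorem 1 of Bissantz *et al.* (2007), with the same range of bandwidths, and adds an error bound. If $f$ is bounded, and positive near the interval of interest, it covers their mixture and every ordinary smooth error that is compactly supported or infinitely divisible. Section 4 gives bands that are valid under (3) alone. Section 5 shows that the limit theorem itself can fail under (3). The proofs are in Appendix A.

## 2. The deconvolution problem with an oscillating characteristic function

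Under (4), the kernel $L_h$ concentrates near 0 and has a limiting shape. Under (3) it may have many peaks. The variance at $t$ then involves values of $g$ far from $t$, and estimates at distant points can remain correlated. We therefore use a normalization that does not refer to a limiting kernel.

For $a,b\in\{0,1\}$ let

$$\hat v_{ab}(t)=\frac1n\sum_{i=1}^nL_h^{(a)}(t-X_i)L_h^{(b)}(t-X_i),\qquad\hat\sigma_n^2(t)=\hat v_{00}(t),\tag{6}$$

and put

$$\hat\Lambda_n=\int_0^1\frac{\{\hat v_{00}(t)\hat v_{11}(t)-\hat v_{01}(t)^2\}^{1/2}}{\hat v_{00}(t)}\,dt.\tag{7}$$

Define $\sigma_h^2(t)$ and $\Lambda_h$ in the same way from the expectations $E\hat v_{ab}(t)$. The number $\hat\Lambda_n$ is the length of the curve obtained by projecting $\{L_h(t-X_i)\}_{i\le n}$ onto the unit sphere. Such lengths appear in the tube formula of Hotelling (1939) and in the regression bands of Sun and Loader (1994). Our statistic is

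$$M_n=\sup_{t\in[0,1]}\frac{n^{1/2}|\hat f_n^{(j)}(t)-E\hat f_n^{(j)}(t)|}{\hat\sigma_n(t)},\tag{8}$$

and $M_n^0$ denotes its version with $\sigma_h$ in place of $\hat\sigma_n$. The values assigned to (7) and (8) when $\hat\sigma_n$ has a zero play no role.

### 2.1. Example 1

Let $\psi_0$ satisfy (3) and (4). For $0<p<\frac12$ and $y>0$ set

$$\psi(x)=(1-p)\psi_0(x)+\tfrac p2\{\psi_0(x-y)+\psi_0(x+y)\}.$$

Then $\Phi_\psi(\omega)=\{1-p+p\cos(y\omega)\}\Phi_{\psi_0}(\omega)$. This is the mixture of Bissantz *et al.* (2007).

### 2.2. Example 2

For the truncated exponential density $\psi(x)=e^{-x}/(1-e^{-1})$, $0\le x\le1$,

$$\Phi_\psi(\omega)=\frac{1-e^{-1}e^{\mathrm i\omega}}{(1-e^{-1})(1-\mathrm i\omega)}.$$

Both examples satisfy (3) and violate (4) and (5).

## 3. Asymptotic confidence bands

We work under the following conditions.

*Assumption 1.* $\Phi_k$ is real, even and bounded, vanishes outside $[-1,1]$ and is not almost everywhere 0.

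*Assumption 2.* The density $f$ is bounded, and $\psi$ satisfies (3).

Boundedness of $f$ makes $g$ bounded and uniformly continuous, so $g$ vanishes at infinity.

*Assumption 3.* At least one of the following holds.

(a) There is a finite signed measure $\mu$ with compact support $S$ such that $g>0$ on $[0,1]+S$ and

$$\limsup_{|\omega|\to\infty}|\Phi_\mu(\omega)/\Phi_\psi(\omega)-1|<1.\tag{9}$$

(b) The density $g$ is positive on $\mathbb R$, and $\liminf_{h\to0}h^{2(\beta+j)+1}\sigma_h^2(t_0)>0$ for some $t_0\in[0,1]$.

**Theorem 1.** Under assumptions 1–3 there are constants $c,C,\gamma>0$, depending on $f,\psi,k$ and $j$, such that for $h\le c$ and $t\in[0,1]$

$$c\le h^{2(\beta+j)+1}\sigma_h^2(t)\le C,\qquad c\le h\Lambda_h\le C.\tag{10}$$

If in addition $n\ge3$ and $nh\ge\log^3n$, then

$$\sup_{x\in\mathbb R}\Big|P\Big\{\tfrac12M_n^2-\log(\hat\Lambda_n/\pi)\le x\Big\}-\exp(-e^{-x})\Big|\le Cr_n,\tag{11}$$

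where

$$r_n=h^\gamma+\frac{\log^{3/2}n+\log(n)\log(nh)}{(nh)^{1/2}}.$$

Inequality (11) also holds with $(M_n^0,\Lambda_h)$ in place of $(M_n,\hat\Lambda_n)$.

Note that $r_n\to0$ whenever $h\to0$ and $nh/\log^3n\to\infty$. For $0<\alpha<1$, the theorem suggests the critical value

$$\hat u_\alpha=\Big[2\log(\hat\Lambda_n/\pi)-2\log\log\{1/(1-\alpha)\}\Big]_+^{1/2}.\tag{12}$$

**Corollary 1.** In the setting of (11), let $f$ be $j$ times differentiable and put

$$b_n=(nh^{2(\beta+j)+1})^{1/2}\sup_{t\in[0,1]}|E\hat f_n^{(j)}(t)-f^{(j)}(t)|.$$

The band $\hat f_n^{(j)}(t)\pm n^{-1/2}\hat\sigma_n(t)\hat u_\alpha$ contains $f^{(j)}(t)$ for all $t\in[0,1]$ with probability

$$1-\alpha+O\{r_n+b_n\log^{1/2}(1/h)\}.$$

For instance, let $\Phi_k=1$ near 0 and $\int|\omega|^{r-1}|\Phi_f(\omega)|d\omega<\infty$ for some $r>j+1$. Fourier inversion gives $b_n^2=O(nh^{2\beta+2r-1})$. If $h=n^{-a}$ with $(2\beta+2r-1)^{-1}<a<(2\beta+2j+1)^{-1}$, both the width and the coverage error decrease as powers of $n$.

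When the oscillation has a trigonometric expansion, the normalization becomes explicit.

**Corollary 2.** Let assumptions 1–3 hold, let $\Phi_k$ have bounded variation, and let $\sup_x|g(x+\delta)-g(x)|=o\{1/\log(1/\delta)\}$ as $\delta\downarrow0$. Suppose that

$$\frac1{\omega^\beta\Phi_\psi(\omega)}=\sum_la_le^{-\mathrm i\omega y_l}+o(1/\log\omega),\qquad\omega\to\infty,\tag{13}$$

where $\sum_l|a_l|<\infty$ and $\inf_{l\ne l'}|y_l-y_{l'}|>0$. Define

$$\bar g(t)=\sum_l|a_l|^2g(t+y_l),\qquad C_1=\frac1{2\pi}\int|\omega|^{2(\beta+j)}\Phi_k^2,\qquad C_2=\frac1{2\pi C_1}\int|\omega|^{2(\beta+j+1)}\Phi_k^2,$$

$$Y_n(t)=\Big\{\frac{nh^{2(\beta+j)+1}}{C_1\bar g(t)}\Big\}^{1/2}\{\hat f_n^{(j)}(t)-E\hat f_n^{(j)}(t)\},\qquad c_h=\{2\log(1/h)\}^{1/2}.$$

If $h\to0$ and $nh/\log^3n\to\infty$, then

$$P\Big[c_h\Big(\sup_{[0,1]}|Y_n|-c_h\Big)-\log\{C_2^{1/2}/(2\pi)\}\le x\Big]\to\exp(-2e^{-x}).$$

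### 3.1. Remark 1 (verifying the assumptions)

Condition (9) asks that the high frequency part of $\psi$ does not escape to infinity. It would be empty with "$\le1$" in place of "$<1$", since $\mu=0$ would then qualify. A convenient sufficient condition is uniform continuity of $\log\Phi_\psi$, that is

$$\sup_\omega|\Phi_\psi(\omega+\delta)/\Phi_\psi(\omega)-1|\to0,\qquad\delta\to0.\tag{14}$$

**Proposition 1.** Under assumption 2, each of the following implies assumption 3, part (a).

(i) $g>0$ on $[0,1]$, and $\Phi_\psi(\omega+\delta)/\Phi_\psi(\omega)\to1$ as $\omega\to\infty$ for every real $\delta$.

(ii) $f>0$ almost everywhere on a neighbourhood of $[0,1]$, and either $\psi$ has compact support or (14) holds.

Given (3), each of (4) and (5) implies the ratio condition in (i). Condition (14) follows from (4), and also from $|\Phi_\psi'|\le C|\Phi_\psi|$. It is preserved by convolution with any law whose characteristic function is bounded away from 0.

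Every infinitely divisible $\psi$ with (3) satisfies (14). Indeed, (3) excludes a Gaussian component and forces the Lévy measure $\nu$ to satisfy $\int\{1-\cos(\omega x)\}\nu(dx)=O(\log\omega)$. Averaging over $\omega$ gives $\nu(|x|>\delta)=O\{\log(1/\delta)\}$. Hence $\int\min(|x|,1)\nu(dx)<\infty$, which makes the Lévy exponent uniformly continuous.

### 3.2. Remark 2 (the case of exact decay)

Theorem 1 of Bissantz *et al.* (2007) is the case of corollary 2 with a single term, $a_0=1/C_\varepsilon$ and $y_0=0$. Their assumptions make $f$ bounded, $g$ Lipschitz and positive on $[0,1]$, and $\Phi_k$ of bounded variation.

Their assumption 2, part (b), bounds a weighted $L_1$-norm of a band-limited function by $O(h^{1/2})$. The weight is bounded below outside a compact interval, so the Logvinenko–Sereda inequality gives the same bound without the weight. Evaluating the Fourier transform at a fixed small frequency yields (13) with remainder $O(\omega^{-1/2})$. Assumption 3 then follows from proposition 1, part (i).

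### 3.3. Examples 1 and 2 (continued)

If $f$ is bounded, and positive near $[0,1]$, theorem 1 applies to both examples by proposition 1, part (ii). In example 1 with $\psi_0(x)=e^{-|x|}/2$, expansion (13) holds and

$$\bar g(t)=\frac1{1-2p}\sum_{l\in\mathbb Z}\rho^{2|l|}g(t+ly),\qquad\rho=\frac{1-p-(1-2p)^{1/2}}p.$$

In example 2 it holds with $\bar g(t)=(1-e^{-1})^2\sum_{l\ge0}e^{-2l}g(t-l)$. Thus the appropriate width of the band is in general not proportional to $g(t)^{1/2}$.

## 4. Bootstrap and conservative confidence bands

We now drop assumption 3. Let $\hat f_n^{(j)*}$ be estimator (2) computed from $n$ draws with replacement from the sample, and let $P^*$ denote probability given the sample. Put

$$M_n^*=\sup_{t\in[0,1]}n^{1/2}|\hat f_n^{(j)*}(t)-\hat f_n^{(j)}(t)|/\hat\sigma_n(t),$$

with conditional $(1-\alpha)$-quantile $q_{1-\alpha}^*$. Finally let $w_h=\min_{|\omega|\le1/h}|\Phi_\psi(\omega)|$.

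**Theorem 2.** Let assumption 1 hold and let $\Phi_\psi$ have no zeros. Let $f$ be bounded, and bounded away from 0 on a neighbourhood of $[0,1]$. Suppose that $h\to0$ and $nhw_h^2/\log^7n\to\infty$.

(a) We have $\sup_u|P^*(M_n^*\le u)-P(M_n\le u)|\to0$ in probability, and $P(M_n\le q_{1-\alpha}^*)\to1-\alpha$.

(b) If (3) holds, then $\liminf_nP(M_n\le\hat u_\alpha)\ge1-\alpha$.

Both parts remain true with $f^{(j)}$ in place of $E\hat f_n^{(j)}$ in (8), provided that $f^{(j)}$ exists and $(n\log n)^{1/2}\sup_{[0,1]}|E\hat f_n^{(j)}-f^{(j)}|/\sigma_h\to0$.

Under (3) the bandwidth condition reads $nh^{2\beta+1}/\log^7n\to\infty$. Part (a) answers, for the Studentized statistic, the question in remark 2 of Bissantz *et al.* (2007). Its proof follows the approach of Chernozhukov *et al.* (2014) and Kato and Sasaki (2018), with a variance bound that needs no regularity of $\psi$.

## 5. A counterexample

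Assumption 3 cannot be omitted from theorem 1, and the inequality in theorem 2, part (b), can be strict.

**Theorem 3.** Let $\beta>0$ and let $f$ be the standard normal density. Let $k$ satisfy assumption 1, with $\Phi_k$ of bounded variation and $\int_{1-\delta}^1\Phi_k^2\ge\delta^\nu$ for some $\nu>0$ and all small $\delta>0$. Then there are a density $\psi$ satisfying (3), a constant $\gamma>0$ and a set $H$ of bandwidths accumulating at 0 with the following property. If $h\to0$ within $H$ and $nh^{2\beta+1}/\log^7n\to\infty$, then

$$P\{M_n^2\le(2-\gamma)\log(1/h)\}\to1,\qquad\tfrac12M_n^2-\log(\hat\Lambda_n/\pi)\to-\infty\ \text{ in probability}.$$

The sinc kernel is admissible here, as are flat top kernels whose transform is piecewise polynomial with support $[-1,1]$. We do not claim that assumption 3 is necessary for each individual pair $(f,\psi)$, and we have not optimized the exponent $\gamma$ in theorem 1.

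## Appendix A

Throughout, $h$ is small, and $c,C,\gamma$ are positive constants that do not depend on $n$ or $h$ and may change from line to line.

Put $N=1/h$ and $\Theta(\omega)=(-\mathrm i\omega)^j\Phi_k(\omega)$. Let $K$ be the real function with

$$\Phi_K(\omega)=w_h\Theta(\omega)/\Phi_\psi(\omega/h),$$

so that $|\Phi_K|\le C1_{[-1,1]}$. Under (3), $w_h\asymp h^\beta$. Define

$$\kappa_s(x)=h^{-1/2}K(s-x/h)=w_hh^{j+1/2}L_h(hs-x).$$

Derivatives of $\kappa_s$ are taken with respect to $s$. For each $r\ge0$, uniformly in $s$,

$$\|\kappa_s^{(r)}\|_2\le C,\qquad\|\kappa_s^{(r)}\|_\infty\le Ch^{-1/2},\qquad|E\kappa_s(X_1)|\le Cw_hh^{1/2}\int_{-N}^N|\Phi_f|=o(w_h).\tag{15}$$

The last step uses $\Phi_f\in L_2$.

Let $\langle\cdot,\cdot\rangle_g$ and $\|\cdot\|_g$ refer to $L_2(g\,dx)$, and put $e_s=\kappa_s/\|\kappa_s\|_g$. With $\mathbb G_n(F)=n^{-1/2}\sum_i\{F(X_i)-EF(X_i)\}$ we have

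$$M_n^0=\sup_{0\le s\le N}|\mathbb G_n(e_s)|,\qquad\Lambda_h=\int_0^N\lambda(s)\,ds,\qquad\lambda(s)=\|e_s'\|_g=\min_b\frac{\|\kappa_s'-b\kappa_s\|_g}{\|\kappa_s\|_g}.\tag{16}$$

Let $W$ be an isonormal Gaussian process on $L_2(g\,dx)$, and let $\xi(s)=W(e_s)$, taken with smooth paths. Write $r(s,s')=\langle e_s,e_{s'}\rangle_g$ and $\|\xi\|=\sup_{[0,N]}|\xi|$.

On an interval $I$ of length 1, any continuously differentiable $Y$ satisfies

$$\sup_I|Y|\le\int_I(|Y|+|Y'|).\tag{17}$$

Consequently, if $Y$ is centred Gaussian and $Y$ and $Y'$ have bounded variances, then on any interval $J$

$$P\Big(\sup_J|Y|>x\Big)\le C(1+|J|)e^{-cx^2},\qquad x\ge0.\tag{18}$$

### A.1. Proof of theorem 1

There are four steps: non-degeneracy of $\xi$, the law of $\|\xi\|$, a coupling and Studentization. The first is needed because the mass of $\kappa_s$ could lie where $g$ is small.

**Lemma 1.** Under assumptions 1–3, for $s,s'\in[0,N]$ and $|\theta|\le1$,

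$$\|\kappa_s-\theta\kappa_{s'}\|_g\ge c\min(|s-s'|,1).$$

*Proof.* Write $F=\kappa_s-\theta\kappa_{s'}$ and $d=s'-s\ne0$.

*Case (a).* We argue as for the Cramér–Rao inequality, with a test function supported where $g$ is bounded below. Let

$$R(\omega)=|1-\theta e^{-\mathrm i\omega d}|^2=(1-|\theta|)^2+2|\theta|\{1-\operatorname{sgn}(\theta)\cos(\omega d)\}.$$

Set $p=(1-\theta)^2+\theta\min(d^2,1)$ if $\theta\ge0$, and $p=1$ otherwise. Then $p\ge\frac34\min(d^2,1)$.

Fix an integer $b\ge\beta/2$ and let $V(\omega)=\omega^{2b}|\Theta(\omega)|^2$. Continuity in $d$, Taylor's formula at $d=0$ and the Riemann–Lebesgue lemma give

$$\int\{1-\cos(\omega d)\}V(\omega)\,d\omega\ge c\min(d^2,1),\qquad\int\{1+\cos(\omega d)\}V(\omega)\,d\omega\ge c.$$

Together with $1-\cos x\le\min(x^2/2,2)$, these show that

$$\int RV\ge cp,\qquad R(\omega)\le4p(1+\omega^2).\tag{19}$$

For a small constant $\eta$, choose a real $\phi_0\in C_c^\infty(\mathbb R)$ with $\|\Phi_{\phi_0}-\Theta\|_2\le\eta$. Let $\phi=(-1)^b\phi_0^{(2b)}$, so that $\Phi_\phi=\omega^{2b}\Phi_{\phi_0}$. Define

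$$U(z)=h^{-1/2}\{\phi(s-z/h)-\theta\phi(s'-z/h)\},\qquad T=w_h^{-1}U*\mu.$$

By (9), $\varrho=\Phi_\mu/\Phi_\psi$ is bounded, and $\operatorname{Re}\varrho\ge c$ outside a compact set. Parseval's identity and (19) give

$$2\pi\int FT=\operatorname{Re}\int R(\omega)\Theta(\omega)\varrho(\omega/h)\,\omega^{2b}\,\overline{\Phi_{\phi_0}(\omega)}\,d\omega\ge(c-Ch-C\eta)p.$$

The constants here do not depend on $\eta$. Fix $\eta$ so that the right-hand side is at least $cp/2$ for small $h$.

Since $|\Phi_\mu(\omega/h)|\le Cw_h|\omega|^{-\beta}$, we also have

$$\|T\|_2^2\le Cp\int(1+\omega^2)|\omega|^{4b-2\beta}|\Phi_{\phi_0}(\omega)|^2d\omega\le Cp.$$

The support of $T$ lies within distance $Ch$ of $[0,1]+S$, and $g\ge c$ there. The Cauchy–Schwarz inequality yields $cp\le C\|F\|_g\,p^{1/2}$, as required.

*Case (b).* Here $\|\kappa_{t_0/h}\|_g\ge c$. Since $g$ vanishes at infinity, (15) shows that a fixed part of the $L_2$-norm of $\kappa_{t_0/h}$ lies in a fixed compact interval. By translation, there are $A,c_0>0$ with $\|\kappa_s\|_{L_2[-A,A]}\ge c_0$ for all $s\in[0,N]$.

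For any integer $m\ge1$, telescoping gives

$$\kappa_s-\frac1m\sum_{l=1}^m\theta^l\kappa_{s+ld}=\frac1m\sum_{l=1}^m\sum_{i=0}^{l-1}\theta^iF(\cdot-ihd).$$

Covering $[-1,1]$ by whole periods of $e^{-\mathrm i\omega d}$, we find

$$\Big\|\frac1m\sum_{l=1}^m\theta^l\kappa_{s+ld}\Big\|_2^2\le\frac C{m^2}\int_{-1}^1\Big|\sum_{l=1}^m\theta^le^{-\mathrm il\omega d}\Big|^2d\omega\le\frac{C(1+1/|d|)}m.$$

This is at most $c_0^2/4$ for some $m\le C\max(1,1/|d|)$. For that $m$ we have $mh|d|\le C$. Taking norms in $L_2[-A,A]$ therefore gives

$$c_0/2\le m\|F\|_{L_2[-A-C,A+C]}\le Cm\|F\|_g.\qquad\square$$

Taking $\theta=0$ and $|s-s'|\ge1$ gives $\|\kappa_s\|_g\ge c$. Hence $\|e_s^{(r)}\|_g\le C$ for $r\le3$. Next label two points so that $\|\kappa_s\|_g\le\|\kappa_{s'}\|_g$, and take $\theta=\pm\|\kappa_s\|_g/\|\kappa_{s'}\|_g$. We obtain

$$1-|r(s,s')|\ge c_0\min(|s-s'|^2,1),\qquad c\le\lambda(s)\le C,\tag{20}$$

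with a new constant $c_0$, where the lower bound for $\lambda$ follows on letting $s'\to s$. This proves (10).

The correlations need not decay with distance, but they are square summable. The function $s'\mapsto\langle\kappa_s,\kappa_{s'}\rangle_g$ is the convolution of $K$ with a function of $L_2$-norm $\|\kappa_sg\|_2\le C$. It and its derivative are therefore bounded in $L_2(\mathbb R)$. By (17), for any equispaced grid $(s_l)$ in $[0,N]$ with mesh $\Delta\le1$,

$$\sum_lr(s,s_l)^2\le C/\Delta.\tag{21}$$

The next proof combines a first-passage decomposition, in the spirit of Rychlik (1990), with the comparison method of Berman (1964).

**Lemma 2.** Under assumptions 1–3,

$$\sup_x\big|P\{\tfrac12\|\xi\|^2-\log(\Lambda_h/\pi)\le x\}-\exp(-e^{-x})\big|\le Ch^\gamma.$$

*Proof.* Let $a>0$ be a small constant. Put $\Delta=N/\lceil N^{1+a}\rceil$, $s_i=i\Delta$ and $\xi_i=\xi(s_i)$. By (18), applied to $\xi$ and $\xi'$, we have $\|\xi\|^2-\max_i\xi_i^2\le C\Delta\log N$ outside an event of probability $C/N$. The Gumbel density is bounded. With $q=e^{-u^2/2}$, it is therefore enough to show that

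$$P\Big(\max_i|\xi_i|\le u\Big)=\exp(-q\Lambda_h/\pi)+O(\Delta\log^2N)$$

uniformly in $u\ge0$. By monotonicity and $\Lambda_h\asymp N$, we may suppose that $N^{-2}\le q\le N^{-1}\log^2N$. Then $\log N\le u^2\le4\log N$.

*One block.* Let $J=[s_{i_0},s_{i_1}]$ have length at most $1/\Delta$. Put $\Lambda_J=\int_J\lambda$ and $p_J=P(\max_{s_i\in J}|\xi_i|>u)$, and define

$$A_i=\{\xi_{i-1}\le u<\xi_i\},\qquad D_i=\Big\{\max_{i_0\le l<i}|\xi_l|>u\Big\}.$$

Splitting according to the first exceedance and using symmetry,

$$p_J=P(|\xi_{i_0}|>u)+2\sum_{i_0<i\le i_1}P(A_i\setminus D_i).\tag{22}$$

The first term is at most $q$.

Let $\vartheta_i=\arccos r(s_{i-1},s_i)$. The derivative of the bivariate normal distribution function with respect to the correlation is the bivariate density. Hence

$$P(A_i)=\frac1{2\pi}\int_0^{\vartheta_i}\exp\Big(-\frac{u^2}{1+\cos x}\Big)dx.\tag{23}$$

The angle $\vartheta_i$ lies between the chord $\|e_{s_i}-e_{s_{i-1}}\|_g$ and the arc length $\int_{s_{i-1}}^{s_i}\lambda$, which differ by $O(\Delta^2)$. Thus

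$$P(A_i)=\frac q{2\pi}\int_{s_{i-1}}^{s_i}\lambda+O(q\Delta^2).$$

To bound $P(A_i\cap D_i)$, write $\xi(s)=r(s,s_i)\xi_i+\zeta(s)$, where the process $\zeta$ is independent of $\xi_i$. Let $\zeta^*=\sup_J(|\zeta|+|\zeta''|)$. On $A_i$,

$$u<\xi_i\le u+C\Delta^2u+2|\zeta(s_{i-1})|.\tag{24}$$

We claim that $A_i\cap D_i\subset\{\zeta^*\ge c_1u\}$ for a small constant $c_1$. Since $\langle e_s'',e_s\rangle_g=-\lambda(s)^2$, there is $\epsilon\in(0,1]$ such that $r(s,s_i)\ge\frac12$ and $\partial_s^2r(s,s_i)\le-c$ for $|s-s_i|\le\epsilon$. Suppose that $A_i$ occurs and $\zeta^*<c_1u$. Then $\xi$ is positive and concave on $J\cap[s_i-\epsilon,s_i]$. As $\xi_{i-1}<\xi_i$, all earlier grid values in that interval lie in $(0,u]$. At the other points of $J$ to the left of $s_i$, (20) and (24) give

$$|\xi(s)|\le(1-c_0\epsilon^2)(1+C\Delta^2+2c_1)u+c_1u\le u.$$

So $D_i$ does not occur, which proves the claim.

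The standard normal density is at most $q$ to the right of $u$, and $E\zeta(s_{i-1})^2\le C\Delta^2$. Conditioning on $\zeta$, and using (24), the Cauchy–Schwarz inequality and (18), we get

$$P(A_i\cap D_i)\le Cq\Delta\,P(\zeta^*\ge c_1u)^{1/2}\le Cq\Delta(\Delta^{-1}N^{-c})^{1/2}\le Cq\Delta^2$$

if $a$ is small. The sum in (22) has at most $\Delta^{-2}$ terms, so

$$p_J=q\Lambda_J/\pi+O(q).\tag{25}$$

*Many blocks.* Divide the grid into $O(N\Delta)$ consecutive blocks, alternately long and short. Long blocks have length at most $1/\Delta$. Short blocks have length at most 2 and separate the long blocks by at least 1.

By (25), deleting the short blocks changes the probability by $O(N\Delta q)=O(\Delta\log^2N)$. Over the long blocks,

$$\sum_Jp_J=q\Lambda_h/\pi+O(\Delta\log^2N),\qquad\sum_Jp_J^2\le CNq^2/\Delta=O(\Delta).$$

Hence $\prod_J(1-p_J)=\exp(-q\Lambda_h/\pi)+O(\Delta\log^2N)$.

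It remains to make the long blocks independent. By the normal comparison lemma (Leadbetter *et al.* (1983), theorem 4.2.1, applied to the variables $\pm\xi_i$), the error in doing so is at most

$$C\sum|r_{il}|(1-r_{il}^2)^{-1/2}q^{2/(1+|r_{il}|)},\qquad r_{il}=r(s_i,s_l),$$

where the sum runs over pairs from different long blocks. For these pairs $|r_{il}|\le1-c_0$. By (21), at most $CN\Delta^{-2}$ pairs have $|r_{il}|>\frac14$, and $\sum|r_{il}|\le CN^{3/2}\Delta^{-2}$. The error is thus at most

$$C\Delta^{-2}(Nq^{1+c_0/2}+N^{3/2}q^{8/5})\le C\Delta^{-2}(N^{-c_0/2}+N^{-1/10})\log^4N.$$

This is $O(\Delta)$ for small $a$. $\square$

The usual strong approximation involves the total variation of $K$, which our assumptions do not control. We therefore couple independently on cells of length $h$, so that the local errors add in quadrature. Rio (1994) accumulates coupling errors in a related way along a Haar expansion.

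**Lemma 3.** Under assumptions 1–3, let $n\ge3$ and $nh\ge\log^3n$. The sample and $W$ can be constructed on one probability space so that, with probability at least $1-Ch^\gamma$,

$$\sup_{0\le s\le N}|\mathbb G_n(e_s)-\xi(s)|\le C\eta_n,\qquad\eta_n=h^\gamma+\frac{\log n+\log^{1/2}(n)\log(nh)}{(nh)^{1/2}}.$$

*Proof.* Let $p=\log n$, and let $\|\cdot\|_{L_p}$ denote the norm of random variables. Since $N\le n$, inequality (17) and Markov's inequality show that a smooth process $Y$ satisfies

$$\sup_{[0,N]}|Y|\le C\sup_s\{\|Y(s)\|_{L_p}+\|Y'(s)\|_{L_p}\}\tag{26}$$

with probability at least $1-1/n$.

We use the following form of the theorem of Komlós *et al.* (1975); see Ethier and Kurtz (1986), chapter 7, section 5. There are a unit rate Poisson process $\Pi$ and a Brownian motion $B$ such that, for $T\ge2$ and $x\ge0$,

$$P\Big\{\sup_{t\le T}|\Pi(t)-t-B(t)|>C\log T+x\Big\}\le Ce^{-cx}.$$

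Take independent copies $(\Pi_l,B_l)$, $l\in\mathbb Z$, and $T=2+nh\|g\|_\infty$. The $l$th supremum is at most $C\log T+R_l$, where the $R_l\ge0$ are independent and have uniformly exponential tails.

On $I_l=(lh,(l+1)h]$ let $\tau_l(x)=n\int_{lh}^xg$. The jumps of the processes $\Pi_l\circ\tau_l$ together form a Poisson process with intensity $ng$. After enlarging the space, we can write its points as $X_1,\dots,X_{n'}$. Here $(X_i)_{i\ge1}$ is an independent sample from $g$, and $n'$ is an independent Poisson variable with mean $n$. Put

$$\tilde{\mathbb G}(F)=n^{-1/2}\Big\{\sum_{i\le n'}F(X_i)-nEF(X_1)\Big\},\qquad W(F)=n^{-1/2}\sum_l\int_{I_l}F\,d(B_l\circ\tau_l).$$

Then $W$ is isonormal on $L_2(g\,dx)$.

Let $F$ be $\kappa_s$ or $\kappa_s'$. We have $n^{1/2}\{\tilde{\mathbb G}(F)-W(F)\}=\sum_lD_l$, where the contributions $D_l$ of the cells are independent and centred. Integration by parts gives

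$$|D_l|\le b_l(C\log T+R_l),\qquad b_l=|F\{(l+1)h\}|+\int_{I_l}|\partial_xF|.$$

Moreover $\sum_lb_l^2\le C(h^{-1}\|F\|_2^2+h\|\partial_xF\|_2^2)\le C/h$.

Let $\epsilon_l$ be independent random signs. Symmetrization and the contraction principle, followed by the inequalities of Khintchine and Bernstein, yield

$$\Big\|\sum_lD_l\Big\|_{L_p}\le2\Big\|\sum_l\epsilon_lb_l(C\log T+R_l)\Big\|_{L_p}\le C(p^{1/2}\log T+p)h^{-1/2}.$$

By (26), $\sup_s|\tilde{\mathbb G}(\kappa_s)-W(\kappa_s)|\le C\eta_n$ with probability at least $1-1/n$.

To remove the Poissonization, let $\gamma_0=\min(\beta/2,1/4)$. By Chebyshev's inequality, $|n'-n|\le n^{1/2}h^{-\gamma_0}\le n^{3/4}$ with probability at least $1-h^{2\gamma_0}$. Condition on such a value of $n'$. The difference $\tilde{\mathbb G}(\kappa_s)-\mathbb G_n(\kappa_s)$ has two parts.

The first is $n^{-1/2}(n'-n)E\kappa_s(X_1)$, which is $O(h^{\beta/2})$ by (15). The second is $n^{-1/2}$ times a sum of $|n'-n|$ independent centred terms. By (15), Bernstein's inequality and (26), its supremum is at most $C\{p^{1/2}n^{-1/8}+p(nh)^{-1/2}\}$ with probability at least $1-1/n$.

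Since $1/n\le h$ and $\|\kappa_s\|_g\ge c$, the lemma follows. $\square$

Let $V(s)$ be the Gram matrix of $(\kappa_s,\kappa_s')$ in $L_2(g\,dx)$, and let $\hat V(s)$ be its empirical counterpart.

**Lemma 4.** Let assumption 1 hold and let $f$ be bounded. Suppose that the eigenvalues of $V(s)$ are at least $v\in(0,1]$ for all $s\in[0,N]$, and that $\delta=\{\log n/(nhv)\}^{1/2}$ is sufficiently small, with $n\ge3$. Then, with probability at least $1-C/n$,

$$\sup_{[0,1]}|\hat\sigma_n/\sigma_h-1|+|\hat\Lambda_n/\Lambda_h-1|\le C\delta.$$

*Proof.* Let $F_1,F_2$ be an orthonormal basis of the span of $\kappa_s$ and $\kappa_s'$. By (15), the products $F_aF_b$ are bounded by $C/(hv)$, and so are their second moments. Bernstein's inequality gives

$$(1-C\delta)V(s)\le\hat V(s)\le(1+C\delta)V(s)$$

in the order of quadratic forms, with probability at least $1-Cn^{-5}$.

Apply this on a grid of mesh $n^{-3}$, which has $O(n^4)$ points. The entries of $V$ and $\hat V$ are Lipschitz with constant $C/h$, and $n^{-3}/h\le\delta v$. The inequalities therefore extend to all $s$. The claim follows from (16) and its empirical analogue. $\square$

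We can now prove (11), and may suppose that $r_n$ is small. We have $\det V(s)=\lambda(s)^2\|\kappa_s\|_g^4\ge c$, and the trace of $V(s)$ is bounded. So lemma 4 applies with a constant $v$. By (18), $\|\xi\|\le C\log^{1/2}N$ with probability at least $1-Ch$. Lemmas 3 and 4 then show that, with probability at least $1-Ch^\gamma$,

$$|M_n^2-\|\xi\|^2|+|(M_n^0)^2-\|\xi\|^2|+|\log(\hat\Lambda_n/\Lambda_h)|\le C(\eta_n\log^{1/2}N+\delta\log N).$$

After decreasing $\gamma$, the right-hand side is at most $Cr_n$. Lemma 2 and the boundedness of the Gumbel density complete the proof.

### A.2. Proof of corollaries 1 and 2

For corollary 1 we may suppose that $b_n\le1$. On the event just used, centring (8) at $f^{(j)}$ changes $M_n$ by at most $Cb_n$. It therefore changes $M_n^2$ by at most $Cb_n\log^{1/2}N$. Apply (11) with $x=-\log\log\{1/(1-\alpha)\}$.

For corollary 2, let $K_l$ be the real function with $\Phi_{K_l}(\omega)=a_l\omega^\beta\Theta(\omega)$ for $\omega>0$. Use (13) for $|\omega|\ge h^{1/2}$, and boundedness of the transforms for $|\omega|<h^{1/2}$. Parseval's identity gives, with $t=hs$,

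$$\frac{h^\beta}{w_h}\kappa_s^{(r)}(x)=\sum_lh^{-1/2}K_l^{(r)}\Big(\frac{t+y_l-x}h\Big)+\text{remainder},\qquad r=0,1,$$

where the remainder has $L_2$-norm $o(1/\log N)$.

Bounded variation implies that $|K_l^{(r)}(z)|\le C|a_l|/|z|$. Truncating each $K_l^{(r)}$ to $|z|\le h^{-1/2}$ thus changes the sum by $O(h^{1/4})$ in $L_2$. The truncated terms have disjoint supports. On the $l$th support, $g=g(t+y_l)+o(1/\log N)$ uniformly in $l$ and $t$. Also

$$\|K_l\|_2^2=|a_l|^2C_1,\qquad\|K_l'\|_2^2=|a_l|^2C_1C_2,\qquad\int K_lK_l'=0.$$

It follows that, uniformly in $s$,

$$(h^\beta/w_h)^2V(s)=C_1\bar g(t)\operatorname{diag}(1,C_2)+o(1/\log N).$$

By (10), $\bar g\ge c$ on $[0,1]$. Hence $h\Lambda_h\to C_2^{1/2}$ and $\sup|Y_n|=M_n^0\{1+o(1/\log N)\}$.

Finally let $u=c_h+[x+\log\{C_2^{1/2}/(2\pi)\}]/c_h$. Then $u^2/2-\log(\Lambda_h/\pi)\to x-\log2$, and theorem 1 gives the result.

### A.3. Proof of proposition 1

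Take a real $\chi\in C_c^\infty(\mathbb R)$ supported in $[-1,1]$ with $\chi(0)=1$. For $R>0$ let $\mu(dx)=\chi(x/R)\psi(x)dx$. Then

$$\frac{\Phi_\mu(\omega)}{\Phi_\psi(\omega)}-1=\frac1{2\pi}\int\Phi_\chi(\delta)\Big\{\frac{\Phi_\psi(\omega-\delta/R)}{\Phi_\psi(\omega)}-1\Big\}d\delta.$$

By (3), the ratio in the integrand is bounded by $C(1+|\delta|/R)^\beta$, so dominated convergence applies.

In case (i), choose $R$ so small that $g>0$ on $[-R,1+R]$. The integral tends to 0 as $|\omega|\to\infty$.

In case (ii), take $\mu(dx)=\psi(x)dx$ if $\psi$ has compact support. Otherwise (14) makes the integral uniformly small for large $R$. Either way, $S$ lies in the support of the error law. For $t\in[0,1]$ and $y\in S$, the integral $g(t+y)=\int f(t+y-x)\psi(x)dx$ receives a positive contribution from a neighbourhood of $x=y$.

### A.4. Proof of theorem 2

We have $E\{\kappa_s(X_1)\mid Z_1\}=w_hh^{-1/2}k^{(j)}(s-Z_1/h)$. Jensen's inequality gives

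$$\|a\kappa_s+b\kappa_s'\|_g^2\ge w_h^2\int\{ak^{(j)}(x)+bk^{(j+1)}(x)\}^2f(hs-hx)\,dx\ge cw_h^2(a^2+b^2).\tag{27}$$

The last step holds because $f(hs-hx)\ge c$ for $|x|\le c/h$, and $k^{(j)}$ and $k^{(j+1)}$ are non-zero and orthogonal in $L_2(\mathbb R)$.

Thus lemma 4 applies with $\delta=o(\log^{-3}n)$. By (15) and (27), the variables $e_s(X_i)$ are bounded by $B=Ch^{-1/2}w_h^{-1}$ and have variances in $[\frac12,1]$. Also $\|e_s'\|_\infty\le Cn$. Restricting $s$ to a grid of mesh $n^{-3}$ therefore changes $M_n^0$, and its bootstrap analogue, by $O(n^{-3/2})$.

We use three results of Chernozhukov *et al.* (2017), namely proposition 2.1, corollary 4.2 and lemma A.1. Consider $n$ independent copies of a centred vector of dimension at most $n^5$, with coordinates bounded by $CB$ and variances in $[\frac14,2]$. Let $G$ be centred Gaussian with the same covariance, and put $D_n=(B^2\log^7n/n)^{1/6}$.

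(i) The normalized sum and $G$ give every rectangle the same probability, up to $CD_n$.

(ii) With probability at least $1-1/n$, the same is true of $G$ and the centred Gaussian vector with the sample covariance.

(iii) The maximum of the $|G_l|$ falls in any interval of length $\eta$ with probability at most $C\eta\log^{1/2}n$.

In our case $D_n\to0$. We may take $G_s=\xi(s)-W(1)Ee_s(X_1)$ for $s$ in the grid. Let $M^\circ=\max_s|G_s|$, which is $O_P(\log^{1/2}n)$.

Apply (i) to the sample. Together with lemma 4, this shows that the sample variances lie in $[\frac14,2]$ with probability tending to 1. So (i) also applies conditionally to the bootstrap sample, and we combine it with (ii). Discretization and Studentization change the maxima by $o_P(\log^{-1/2}n)$, which is negligible by (iii). The same holds for the bias under the stated condition. We conclude that

$$\sup_u|P(M_n\le u)-P(M^\circ\le u)|\to0,\qquad\sup_u|P^*(M_n^*\le u)-P(M^\circ\le u)|\to0,$$

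the latter in probability.

The law of $M^\circ$ is continuous. For each small $\epsilon>0$, the quantile $q_{1-\alpha}^*$ therefore lies between the $(1-\alpha\pm\epsilon)$-quantiles of $M^\circ$ with probability tending to 1. Part (a) follows.

The vector $G$ is independent of $W(1)$. By the inequality of Anderson (1955), translating a symmetric convex set cannot increase its centred Gaussian measure. Hence $P(M^\circ\le u)\ge P(\|\xi\|\le u)$, and uniformly in $u$

$$P(M_n\le u)\ge P(\|\xi\|\le u)-o(1).\tag{28}$$

Now assume (3). We first show that $\Lambda_h\to\infty$. Otherwise, along a subsequence, some fixed interval $I\subset[0,1]$ carries an arc of $t\mapsto e_{t/h}$ of length at most 1. All correlations on that arc are at least $\cos1$. Let $\phi$ be a smooth probability density supported in $I$. By (27),

$$\Big\|\int\phi(t)L_h(t-\cdot)\,dt\Big\|_g^2\ge\cos(1)\inf_I\sigma_h^2\ge ch^{-2j-1}.$$

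But the left-hand side is at most $C\int|\omega|^{2j}|\Phi_\phi/\Phi_\psi|^2<\infty$, a contradiction.

Let $u$ be the value (12) computed from $\Lambda_h$, and put $q=e^{-u^2/2}$. Then $q\to0$, $q\Lambda_h/\pi=-\log(1-\alpha)$ and $\hat u_\alpha-u=O_P(\delta)$.

Formulae (22) and (23) do not use assumption 3. On refining the grid they give $P(\sup_J|\xi|>u)\le q+q\Lambda_J/\pi$ for every interval $J$. Split $[0,N]$ into $m$ intervals with $\Lambda_J=\Lambda_h/m$. By Royen (2014), the centred Gaussian measure of an intersection of symmetric convex sets is at least the product of their measures. For large fixed $m$ this yields

$$P(\|\xi\|\le u)\ge\{1-q+m^{-1}\log(1-\alpha)\}^m.$$

Use (28) and (iii), let $n\to\infty$ and then let $m\to\infty$. This proves part (b).

### A.5. Proof of theorem 3

We construct $\psi$ so that long ranges of frequencies originate far from 0, where $g$ is small. For suitable bandwidths, one narrow band of frequencies then dominates the variance.

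*Building blocks.* For $0<\delta\le1$ and $T\ge2$, let $D$ be the trapezoidal function that equals 1 on $[-T,T]$ and vanishes outside $[-T-\delta,T+\delta]$. Its inverse Fourier transform is

$$\frac{\cos(Tx)-\cos\{(T+\delta)x\}}{\pi\delta x^2},$$

which has modulus at most $C\min\{T,|x|^{-1},(\delta x^2)^{-1}\}$.

The function $\int_\delta^T(1-|\omega|/a)_+\,da/a$ has inverse transform

$$\frac1{\pi|x|}\int_{\delta|x|}^{T|x|}\frac{1-\cos z}{z^2}\,dz\ge c\min\{T,|x|^{-1},(\delta x^2)^{-1}\}.$$

To see the inequality, treat separately $T|x|\le2$, $\delta|x|\ge1$ and the remaining case, in which the range of integration contains $[1,2]$.

Hence, for an absolute constant $C_*$,

$$P_{T,\delta}(\omega)=D(\omega)+C_*\int_\delta^T(1-|\omega|/a)_+\,\frac{da}a$$

is the Fourier transform of a non-negative integrable function bounded by $C/(\delta x^2)$. On $[0,\infty)$ the function $P_{T,\delta}$ is non-increasing. It vanishes beyond $T+\delta$, and

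$$1\le P_{T,\delta}(\omega)\le1+C_*\log\{T/\max(\omega,\delta)\},\qquad0\le\omega\le T.$$

*The error density.* Let $Q$ be a large integer. Put $T_0=0$ and $T_l=2\pi Q^l$ for $l\ge1$. For $l$ in the block $B_m=\{2^m,\dots,2^{m+1}-1\}$, $m\ge0$, set $x_l=0$ if $m$ is even and $x_l=2^{4^m}$ if $m$ is odd. Let $\delta_l=1/\max(1,x_l,x_{l+1})$ and $P_l=P_{T_l,\delta_l}$.

Since $\log(1/\delta_l)\le4l^2$, we have $P_l(0)\le Cl^2\log Q$. With a normalizing constant $A$, a density $\psi$ is therefore defined by

$$A\Phi_\psi(\omega)=\sum_{l\ge1}Q^{-l\beta}P_l(\omega)e^{\mathrm i\omega x_l}.$$

Let $T_{l-1}\le\omega\le T_l$. For $i\ge l$ we have $P_i(\omega)\le C(i-l+1)^2\log Q$, with $C$ absolute. We can thus fix $Q$ so large that

$$\sum_{i>l}Q^{-i\beta}P_i(\omega)\le\tfrac14Q^{-l\beta}.\tag{29}$$

The terms with $i\le l-2$ vanish. Term $l-1$ has modulus at most $Q^{-(l-1)\beta}$, and it vanishes unless $\omega-T_{l-1}\le\delta_{l-1}$. In that case both $e^{\mathrm i\omega x_{l-1}}$ and $e^{\mathrm i\omega x_l}$ have real part at least $\cos1>\frac12$. So terms $l-1$ and $l$ together always have modulus at least $\frac12Q^{-l\beta}$. It follows that $|\Phi_\psi(\omega)|\asymp Q^{-l\beta}$, which is (3).

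*The bandwidths.* Put $c_1=\min(\beta,1)/3$ and $\tau=c_1/(\nu+2)$. For large odd $m$ let

$$y=2^{4^m},\qquad T=T_{2^{m+1}-1},\qquad T'=T_{2^m}\asymp T^{1/2},\qquad h=1/(T+T^{1-\tau}).$$

Let $H$ consist of these values of $h$. Note that $y$ grows faster than every power of $T$.

Let $a(\omega)$ and $b(\omega)$ be the sums of $Q^{-l\beta}P_l(\omega)$ over $B_m$ and $B_{m+1}$ respectively. For $\omega\ge T'$,

$$A\Phi_\psi(\omega)=a(\omega)e^{\mathrm i\omega y}+b(\omega)+O(T^{-2\beta}\log^2T).$$

On $[T',T]$ we have $a\ge cT^{-\beta}$ and, by (29), $b\le a/4$. On $[T,2T]$ we have $b\asymp T^{-\beta}$, and $a$ vanishes beyond $T+1$.

Write $K=K_1+K_2+K_3$ with real functions such that, for $\omega>0$,

$$\Phi_{K_1}(\omega)=\frac{Aw_h\Theta(\omega)}{b(\omega/h)}1_{[hT,1]}(\omega),\qquad\Phi_{K_2}(\omega)=\frac{Aw_h\Theta(\omega)}{a(\omega/h)e^{\mathrm i\omega y/h}+b(\omega/h)}1_{[hT',hT]}(\omega).$$

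Both transforms are bounded. Let $\kappa_{i,s}(x)=h^{-1/2}K_i(s-x/h)$. We claim that, for $r=0,1,2$ and $s\in[0,N]$,

$$\|\kappa_s^{(r)}-\kappa_{1,s}^{(r)}\|_g^2\le Ch^{c_1}.\tag{30}$$

The transform $\Phi_{K_3}$ is bounded, and it is $O(T^{-\beta}\log^2T)$ outside a set of measure $O(h^{1/2})$. So the contribution of $K_3$ satisfies the bound.

For $K_2$ use the expansion

$$(ae^{\mathrm i\omega y}+b)^{-1}=\sum_{p\ge0}(-b)^pa^{-p-1}e^{-\mathrm i(p+1)\omega y}.$$

The functions $a$ and $b$ are bounded and monotone. The $p$th coefficient therefore has supremum and total variation at most $(p+1)4^{-p}T^C$ on $[T',T]$. For $x\le y/2$ we have $hs-x+(p+1)y\ge y/2$, and integration by parts gives $|\kappa_{2,s}^{(r)}(x)|\le T^C/y$.

For $x\ge y/2$ we have $g(x)\le P(\varepsilon_1\ge y/4)+f(y/4)$. The components of $\psi$ with $l\ge2^m-1$ have total mass $O(T^{-\beta/2}\log^2T)$. For the other components, $x_l$ and $1/\delta_l$ are at most $y^{1/16}$, so their mass beyond $y/4$ is $O(y^{-1/2})$. Since $\|\kappa_{2,s}^{(r)}\|_2\le C$, we obtain

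$$\|\kappa_{2,s}^{(r)}\|_g^2\le T^{2C}y^{-2}+CT^{-\beta/2}\log^2T.$$

This proves (30).

*The narrow band.* Let $\mathcal E=\|K_1\|_2^2$. Since $1-hT\asymp h^\tau$, the condition on $\Phi_k$ gives $\mathcal E\ge ch^{\nu\tau}$. The right-hand side of (30) is thus at most $Ch^{2\tau}\mathcal E$.

The total variation of $\Phi_{K_1}$ is bounded, so $\int_{|z|>N}K_1^2\le Ch=o(\mathcal E)$. As $g\ge c$ on $[-1,2]$, it follows that $\|\kappa_s\|_g^2\asymp\mathcal E$, and that $\|e_s^{(r)}\|_g\le C$ for $r\le2$.

On the support of $\Phi_{K_1}$ we have $|e^{-\mathrm i\omega l\pi}-(-1)^l|\le Clh^\tau$ for integers $l\ge1$. Together with (30), this gives

$$\|e_{s+l\pi}-(-1)^le_s\|_g\le Clh^\tau,\qquad s,\,s+l\pi\in[0,N].\tag{31}$$

The case $l=1$ shows that $\Lambda_h\ge cN$. By (27) and lemma 4, $\hat\Lambda_n\ge cN$ with probability tending to 1.

Finally take the grid of mesh $\pi/\lceil\log N\rceil$ in $[0,N]$, starting at 0. By (18), the maximum of $|\xi|$ over this grid is $\|\xi\|+o_P(1)$. Let $\ell=\lceil N^{\tau/2}\rceil$, and let $\Gamma$ consist of the grid points in the intervals $[i\ell\pi,i\ell\pi+\pi)$, $i\ge0$. Then $|\Gamma|\le CN^{1-\tau/2}\log N$.

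Every grid point has the form $s+l\pi$ with $s\in\Gamma$ and $0\le l<\ell$. By (31), $\xi(s+l\pi)-(-1)^l\xi(s)$ has standard deviation $O(h^{\tau/2})$. The maximum of these $O(N\log N)$ differences is therefore $o_P(1)$. A union bound over $\Gamma$ gives

$$\|\xi\|\le\{(2-\tau)\log N\}^{1/2}+o_P(1).$$

By (28), the first assertion of the theorem holds with $\gamma=\tau/2$. The second follows from the first and the bound $\hat\Lambda_n\ge cN$.
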